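# A UNIFORM LENGTH BOUND FOR AN ADAPTIVELY REGULARIZED INTERIOR POINT METHOD ON DEGENERATE POLYNOMIAL PROGRAMS OVER A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an interior point method for minimizing $f(x)$ subject to $c(x)=0$ on the unit box. Its regularization parameter follows the current infeasibility up and down. No constraint qualification, strictly feasible point or second order optimality condition is assumed. Suppose that the data are polynomials of degree at most $D$ in $n$ variables, that $\|\nabla f\|\le L$, and that the Hessian approximations are bounded and safeguarded. We prove that the total length of the sequence of iterates is at most a constant depending only on $n$, $D$, $L$ and fixed parameters of the method. The constant is not explicit. It does not depend on the starting point, the number of constraints or their coefficients. Such a bound also holds on every globally subanalytic family of $C^1$ problems with $\|\nabla f\|\le L$, and in particular for each analytic problem. The whole sequence therefore converges, either to a feasible point satisfying the complementary approximate KKT conditions or to an infeasible stationary point. Barrier subproblems are solved to the tolerance $\mu^\beta$ with $1/2<\beta<1$. The upper limit is sharp: with the customary tolerance proportional to $\mu$, the iterates can oscillate forever on a bound constrained polynomial problem in four variables.

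*2020 Mathematics Subject Classification.* 65K05, 90C30, 90C51, 14P10.

*Key words and phrases.* Degenerate constraints, adaptive regularization, interior point methods, finite length, o-minimal structures.

## 1. Introduction

Consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad 0\le x\le e, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $e$ is a vector of ones. Other finite bounds can be reduced to these by scaling, and inequalities can be included by slack variables. Put

$$s(x)=\begin{pmatrix}x\\ e-x\end{pmatrix},\quad A=\begin{pmatrix}I\\-I\end{pmatrix},\quad J(x)=\nabla c(x)^T,\quad h(x)=\|c(x)\|.$$

A feasible point satisfies the KKT conditions if, for some $y$ and $z$,

$$\nabla f+J^Ty-A^Tz=0,\qquad z\ge0,\qquad z^Ts=0.$$

Interior point methods replace the bounds by a multiple $\mu B$ of the barrier $B(x)=-\sum_l\ln s^{(l)}(x)$. If $J$ lacks full row rank, their Newton matrix is singular. The standard remedy, shared with stabilized SQP methods [23, 11], is to place a block $-vI$ on its diagonal.

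Qiu and Chen [20] proposed to choose $v$ anew at each iteration from the infeasibility, inside a trust funnel [12], and to let it grow as well as shrink. For equality constraints they proved the existence of KKT accumulation points under a constant rank condition, consistency of the linearized constraints and a second order condition. They also formulated an interior point version, and left open whether it converges under weak assumptions [20, Section 5.1]. Behind this lies a broader question: how much can degenerate constraints disturb the iterates?

Global analyses of funnel and interior point methods usually concern accumulation points [7, 12, 16, 21]. So do analyses that avoid constraint qualifications through sequential optimality conditions [3, 24]. Convergence of the whole sequence to a possibly nonisolated solution is known for descent methods on analytic functions [1]. Bolte and Pauwels [6] proved it for several SQP methods under qualification conditions. Bounded central paths of definable problems also converge [13, 4], but an algorithm need not stay on one path.

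For unconstrained problems more is known. Gradient trajectories of a definable function in a bounded set have uniformly bounded length [17]. For polynomials on a ball, the bound depends only on the degree, the dimension and the radius [8]. Josz [15] gave a length formula for the discrete gradient method. We know of no published counterpart for a method that handles degenerate nonlinear constraints. The difficulty is that multipliers, error bound constants and exact penalty parameters need not exist. When they do exist, they are unbounded over problems of a given degree.

In this paper we prove such a counterpart. We keep the regularized linear system of [20] and change the rule for $v$ and the acceptance test. For globally subanalytic $C^1$ data with $\|\nabla f\|\le L$, and with safeguarded Hessian approximations, we obtain the following.

* The length of the sequence of iterates is bounded uniformly over the family of problems (Theorem 3.7). For polynomials the bound is independent of the number and the coefficients of the constraints (Corollary 3.11).
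* The limit is a complementary approximate KKT point or an infeasible stationary point. A feasible limit is a KKT point under the relaxed constant rank condition alone. For this method and these data, the question in [20] thus has a positive answer.
* If the gradients are Lipschitz and the limit is feasible, the KKT residual at the ends of the barrier subproblems decays polynomially. It is $O(1/k)$ if restoration is never called (Theorem 4.1).

Polynomial examples show that convergence can fail if the subproblem tolerance is proportional to $\mu$, as it is in [20, 21]. It can also fail for the penalty-barrier method in which $v$ is a prescribed power of $\mu$ (Theorem 5.1).

Several ingredients come from earlier work. Integrating along a curve of smallest slope is due to Kurdyka [17]; see also [5, 8], and [15] for discrete steps. Fractional power penalties for analytic problems go back to Warga [22]. A smoothing parameter is treated as a variable of the merit function in [14]. The main new point is a regularization rule that needs only a uniformly bounded number of adjustments, however degenerate the constraints are.

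Throughout, $\|\cdot\|$ is the Euclidean norm and $S=\operatorname{diag}(s)$. A subscript $k$ denotes evaluation at the $k$th iterate, and a superscript $(j)$ denotes a component.

Section 2 describes the algorithm and Section 3 proves the length bound. Section 4 gives the rate, Section 5 the examples, and Section 6 some remarks.

## 2. Algorithm description

### 2.1. Regularization and computing the step

The method proceeds in phases $i=1,2,\dots$. Phase $i$ has a funnel radius $\tau=\tau_i>0$. For $x\in(0,1)^n$ and $\mu>0$ define

$$u(x,\mu)=\Big(\frac{h(x)^2}{\tau^2}+\mu^{2i}\Big)^{\frac1{2i}},\qquad v(x,\mu)=i\,\tau^2u^{2i-1}(1-u). \tag{2}$$

We maintain $u<1$, so that $h<\tau$ and $v>0$. The regularization parameter is $v_k=v(x_k,\mu_k)$, which need not be monotone in $k$. In the first phase it is comparable to $\tau\max\{h_k,\tau\mu_k\}$, much like the initial choice in [20].

A weight $\omega\in\{0,1\}$ switches the objective off or on. We solve

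$$\begin{pmatrix}H_k+A^T\Sigma_kA&J_k^T\\ J_k&-v_kI\end{pmatrix}\begin{pmatrix}d_k\\ y_k\end{pmatrix}=-\begin{pmatrix}\omega\nabla f_k-\mu_kA^TS_k^{-1}e\\ c_k\end{pmatrix}, \tag{3}$$

where $H_k$ is symmetric and $\Sigma_k$ is a positive diagonal matrix. With $z_k=\mu_kS_k^{-1}e-\Sigma_kAd_k$, this system reads

$$\omega\nabla f_k+J_k^Ty_k-A^Tz_k=-H_kd_k,\qquad y_k=(c_k+J_kd_k)/v_k. \tag{4}$$

### 2.2. Line search and barrier update

Rule (2) is chosen so that $d_k$ is a descent direction for

$$\varphi(x,\mu)=\omega f(x)-\ln(1-u(x,\mu))+\mu B(x).$$

Indeed,

$$\nabla_x\varphi=\omega\nabla f+\frac{J^Tc}{v}-\mu A^TS^{-1}e,\qquad \partial_\mu\varphi=B+\frac{(\mu/u)^{2i-1}}{1-u}>0. \tag{5}$$

Eliminating $y_k$ from (3) gives $W_kd_k=-\nabla_x\varphi(x_k,\mu_k)$, where

$$W_k=H_k+A^T\Sigma_kA+J_k^TJ_k/v_k.$$

We require $W_k$ to be positive definite and measure stationarity by $\chi_k=(d_k^TW_kd_k)^{1/2}$. Fix parameters

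$$\rho\in(0,1),\qquad \beta\in(\tfrac12,1),\qquad \delta\in(0,1-\beta). \tag{6}$$

**Algorithm 1** (one iteration, for given $\omega,i,\tau$)

1. *Safeguard iteration.* If $\mu_k^\delta B(x_k)>1$, set $(x_{k+1},\mu_{k+1})=(x_k,\mu_k/2)$ and return.
2. Solve (3).
3. *Centered iteration.* If $\chi_k\le\mu_k^\beta$, set $(x_{k+1},\mu_{k+1})=(x_k,\mu_k/2)$ and return.
4. *Step iteration.* Set $\mu_{k+1}=\mu_k$ and $x_{k+1}=x_k+\alpha_kd_k$. Here $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $s(x_{k+1})\ge\frac12s(x_k)$, $u(x_{k+1},\mu_k)<1$ and
$$\varphi(x_{k+1},\mu_k)\le\varphi(x_k,\mu_k)-\rho\alpha_k\chi_k^2. \tag{7}$$

### 2.3. Feasibility restoration and the whole algorithm

If a centered iterate is too infeasible, we drop the objective until the iterate lies well inside a narrower funnel. With $\omega=0$, system (3) gives an interior Levenberg–Marquardt step.

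**Algorithm 2** (main algorithm)

Choose $x_0\in(0,1)^n$, $\mu_0\in(0,\frac12]$ and $\tau_1>0$ with $h(x_0)\le\tau_1/2$. For $i=1,2,\dots$:

1. *Optimization run.* Repeat Algorithm 1 with $(\omega,i,\tau)=(1,i,\tau_i)$ until a centered iteration $k$ satisfies
$$h_k>\tau_i\,(i^2\mu_k^\beta)^i. \tag{8}$$
2. Set $\tau_{i+1}=h_k^2/(3\tau_i)$.
3. *Restoration run.* Repeat Algorithm 1 with $(\omega,i,\tau)=(0,i,\tau_i)$ until $h\le2^{-(i+1)}\tau_{i+1}$.

We omit a stopping test, so the sequence of iterates is infinite. By (5) and (7), $\varphi(x_k,\mu_k)$ is nonincreasing within each run.

## 3. Global convergence

We use the following assumptions, together with (6).

**Assumption 3.1.**

(A1) Problem (1) belongs to a family $\{(f_p,c_p):p\in\mathcal P\}$, with $\mathcal P$ a subset of a Euclidean space, such that the set $\{(p,x,f_p(x),c_p(x)):p\in\mathcal P,\ x\in[0,1]^n\}$ is globally subanalytic.

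(A2) Each $f_p$ and $c_p$ is $C^1$ near $[0,1]^n$, and $\|\nabla f_p\|\le L$ on $[0,1]^n$.

(A3) For some $\kappa\ge1$, the matrices in (3) satisfy
$$\|H_k\|\le\kappa,\qquad \kappa^{-1}\mu_kS_k^{-2}\preceq\Sigma_k\preceq\kappa\mu_kS_k^{-2},\qquad W_k\succeq\kappa^{-1}I.$$

Assumption (A1) covers polynomials of bounded degree, parametrized by their coefficients. It also covers any single problem that is analytic near the box. Assumption (A3) is under the user's control, since $H_k=I$ and $\Sigma_k=\mu_kS_k^{-2}$ always satisfy it. It also admits indefinite $H_k$ and the safeguarded primal-dual matrices of [20, 21].

A constant is called *uniform* if it depends only on the family and on $L,\kappa,\rho,\beta,\delta$. In this section $C\ge1$ denotes uniform constants that may change from line to line.

### 3.1. Preliminary results

Globally subanalytic sets form an o-minimal structure. It is contained in a larger one, $\mathbb R_{\rm an,exp}$, which includes logarithms and real powers. Both structures are closed under first order definitions, and hence under derivatives, suprema and infima. We use four standard facts. The first two hold in both structures.

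(D1) *Choice* [9]. A definable family of nonempty sets has a definable selection.

(D2) *Uniform monotonicity* [9]. For a definable family of real functions of one variable there is an $N$ with the following property. The domain of each function is a union of at most $N$ points and open intervals, and on each interval the function is $C^1$ and either constant or strictly monotone.

(D3) *Growth* [9]. A positive globally subanalytic function on $(1,\infty)$ is asymptotic at infinity to $aT^r$, with $a>0$ and $r$ rational.

(D4) *Preparation* [18, 10]. The domain of a globally subanalytic function $g(p,\eta)$, $\eta\in\mathbb R$, is a finite union of globally subanalytic sets. On each of them $g=a(p)|\eta-b(p)|^rU(p,\eta)$, with a fixed rational $r$ and $\frac12\le U\le2$.

The first lemma says that such functions behave like powers, except near boundedly many scales.

**Lemma 3.2.** *Let $g_p$ be a globally subanalytic family of real functions on subsets of $(0,\infty)$. There are $C,\nu>0$, depending only on this family, and nonempty sets $E_p\subset\mathbb R$ of at most $C$ points with the following property. If $\eta$ is in the domain of $g_p$ and $\Delta=\operatorname{dist}(\ln\eta,E_p)\ge C$, then $g_p$ is defined and $C^1$ near $\eta$, and*

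$$|\eta g_p'(\eta)|\le C|g_p(\eta)|,\qquad |\eta g_p'(\eta)|\le C\exp(-\nu\Delta)\sup|g_p|. \tag{9}$$

*Proof.* Apply (D2) to $g_p$, and apply (D4) to $g_p(\eta)$ and to $\eta g_p'(\eta)$. For each $p$ the resulting sets consist of boundedly many points and intervals. Let $E_p$ consist of $0$, the logarithms of these points and of the finite positive endpoints, and the logarithms of all nonzero $|b(p)|$ that occur.

Put $\gamma(t)=g_p(\exp t)$. Let $\mathcal I$ be a component of $\{t:\operatorname{dist}(t,E_p)\ge1\}$ that meets the domain of $\gamma$. On $\mathcal I$, the quantity $|\exp t-b(p)|$ is within a factor $2$ of $\max\{\exp t,|b(p)|\}$, and the same term attains the maximum throughout. Thus each of $\gamma$ and $\gamma'$ has the form

$$a\exp(rt)\,U(t),\qquad C_1^{-1}\le U\le C_1,$$

on $\mathcal I$. Here $a$ is constant on $\mathcal I$, $r$ belongs to a fixed finite set, and $C_1$ is independent of $p$.

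Let $t=\ln\eta\in\mathcal I$ and $\Delta\ge2$. Then $[t,t+1]\subset\mathcal I$, and

$$|\gamma'(t)|\le C|\gamma(t+1)-\gamma(t)|\le C|\gamma(t)|.$$

This is the first inequality. Now let $a$ and $r$ be the data belonging to $\gamma'$. Integration over $[t-\Delta+1,t+\Delta-1]$ gives

$$2\sup|g_p|\ge C_1^{-2}|\gamma'(t)|\exp(|r|(\Delta-2)).$$

This proves the second inequality if $r\ne0$, and it is trivial if $a=0$.

It remains to show that the intervals $\mathcal I$ with $r=0$ and $a\ne0$ have bounded length, for then they do not occur when $\Delta$ is large. Suppose they can be arbitrarily long. For $T>1$ let

$$\psi(T)=\sup\frac{g_p(T\eta)-g_p(\eta)}{\eta g_p'(\eta)}.$$

The supremum is over those $(p,\eta)$ for which $g_p$ is $C^1$ on $[\eta,T\eta]$, $g_p'(\eta)\neq0$, and $\xi g_p'(\xi)/(\eta g_p'(\eta))\in[C_1^{-2},C_1^2]$ for all $\xi\in[\eta,T\eta]$. Such pairs exist for every $T$. The function $\psi$ is globally subanalytic, and integration gives $C_1^{-2}\ln T\le\psi(T)\le C_1^2\ln T$. This contradicts (D3). ∎

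We deduce that the infeasibility can be hard to reduce only near boundedly many levels.

**Lemma 3.3.** *Suppose (A1) and (A2) hold. There are uniform constants $C$ and $\epsilon>0$, and for each problem a set $E\subset\mathbb R$ of at most $C$ points, with the following property. Let $x\in(0,1)^n$ with $h(x)>0$ and $\theta\in(0,1]$ satisfy*

$$\frac{|c^TJw|}{h^2}\le\frac{\|w\|}{\theta}+\epsilon\Big(\|S^{-1}Aw\|+\frac{\|Jw\|}{h}\Big)\quad\text{for all }w\in\mathbb R^n. \tag{10}$$

*Then $\operatorname{dist}(\ln h(x),E)\le C(1+\ln(1/\theta))$.*

*Proof.* At first we regard $\epsilon$ as an additional parameter of the family. For $\eta>0$ let $\Theta(\eta)$ be the supremum of all $\theta\in(0,1]$ for which some $x$ with $h(x)=\eta$ satisfies (10). We leave $\Theta(\eta)$ undefined if there are none. Condition (10) is preserved when $\theta$ decreases. By (D1) we can therefore select $x(\eta)$, globally subanalytic in $(p,\epsilon,\eta)$, with $h(x(\eta))=\eta$ and with (10) valid for $\theta=\Theta(\eta)/2$.

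Apply Lemma 3.2 to the components of $s(x(\eta))$ and $c(x(\eta))$, and let $E$ be the union of the resulting sets. The constants depend on neither $p$ nor $\epsilon$. If $\Delta=\operatorname{dist}(\ln\eta,E)\ge C$, then $w=\eta x'(\eta)$ satisfies

$$\|w\|\le C_2\exp(-\nu\Delta),\qquad \|S^{-1}Aw\|+\|Jw\|/h\le C_2$$

with a uniform $C_2$. Differentiating $h(x(\eta))^2=\eta^2$ gives $c^TJw=h^2$. So (10) yields

$$1\le 2C_2\exp(-\nu\Delta)/\Theta(\eta)+\epsilon C_2.$$

Now fix $\epsilon=1/(2C_2)$. Then $\Theta(\eta)\le4C_2\exp(-\nu\Delta)$ whenever $\Delta\ge C$. Since $\theta\le\Theta(h(x))$, the claim follows. ∎

The last preliminary result turns an integral bound into a bound for discrete steps.

**Lemma 3.4.** *Let $N$ points divide $\mathbb R$ into open intervals, called pieces. Let $\sigma:\mathbb R\to[0,\infty]$ be monotone on each piece, with $\int dt/\sigma(t)\le R$. Let $t_k^+<t_k$, and let $t_l\le t_k^+$ for $l>k$. Suppose that positive numbers $b_k,\ell_k$ satisfy*

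$$\sigma(t_k)\le b_k\le R,\qquad \ell_k\le R\min\{b_k,\ (t_k-t_k^+)/b_k\}.$$

*Then $\sum_k\ell_k\le(4N+4)R^2$.*

*Proof.* At most $2N$ of the intervals $[t_k^+,t_k]$ contain a division point. They contribute at most $2NR^2$.

Call any other index good if $\sigma\le2b_k$ on $[t_k^+,t_k]$. For a good index, $\ell_k\le2R\int_{t_k^+}^{t_k}dt/\sigma$. Hence the good indices contribute at most $2R^2$.

For a remaining index $k$, the function $\sigma$ is nonincreasing on its piece and $\sigma(t_k^+)>2b_k$. Every later index $l$ in this piece then has $b_l\ge\sigma(t_l)>2b_k$. Since $b_l\le R$, the numbers $b_k$ of the remaining indices in one piece sum to at most $2R$. The $N+1$ pieces thus contribute at most $2(N+1)R^2$. ∎

### 3.2. Well-definedness

System (3) is solvable by (A3). The line search terminates because $\varphi$ is $C^1$ on an open set and $\nabla_x\varphi^Td_k=-\chi_k^2<0$.

The matrices $W_k$ may vary arbitrarily within (A3), so we compare them with

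$$M(x,\mu)=I+\mu A^TS^{-2}A+J^TJ/v.$$

Write $\|w\|_M=(w^TMw)^{1/2}$ and $\bar\chi(x,\mu)=\max\{\nabla_x\varphi^Tw:\|w\|_M\le1\}$.

**Lemma 3.5.** *Under Assumption 3.1 there are uniform constants $\gamma_0>0$ and $K\ge1$ such that, whenever (3) is solved,*

$$1-u_k\ge\gamma_0,\qquad h_k^2/v_k\le u_k/\gamma_0,\qquad \bar\chi_k\le C, \tag{11}$$

$$\bar\chi_k/K\le\chi_k\le K\bar\chi_k,\qquad \|d_k\|_M\le K\chi_k. \tag{12}$$

*Proof.* An optimization run starts with $h\le2^{-i}\tau_i$ and $\mu\le\frac12$, so that $u<\frac34$. Safeguard iterations decrease $u$. At the first iteration of another kind we have $\mu B\le\mu^\delta B\le1$. Since $\varphi$ does not increase and $B>0$, the run satisfies

$$-\ln(1-u_k)\le\ln4+1+L\sqrt n.$$

The restoration run starts with $\mu B\le1$, so the same bound increased by $1$ holds there. We may take $\gamma_0=\exp(-4-L\sqrt n)$. The second inequality in (11) follows from (2). The third follows from (5), which gives $\bar\chi\le L+h/\sqrt v+\sqrt{2n\mu}$.

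By (A3), $W_k\preceq\kappa M$ and

$$M\preceq I+\kappa(W_k-H_k)\preceq(1+\kappa^2)I+\kappa W_k\preceq3\kappa^3W_k.$$

Since $\chi_k^2=\nabla_x\varphi^TW_k^{-1}\nabla_x\varphi$, we obtain (12) with $K^2=3\kappa^3$. ∎

**Lemma 3.6.** *Under Assumption 3.1, an infinite run has $\mu_k\to0$ and infinitely many centered iterations.*

*Proof.* The constants in this proof may depend on the run. Suppose that $\mu_k$ is eventually equal to some $\mu$. The later iterates then lie in a compact level set of $\varphi(\cdot,\mu)$ inside its open domain. Their directions are bounded and satisfy $\chi_k>\mu^\beta$. By uniform continuity of $\nabla_x\varphi$ near this set, $\alpha_k$ is bounded away from zero. Then (7) gives $\varphi\to-\infty$, which is impossible. Thus $\mu_k\to0$.

By (4) and Lemma 3.5, $\|y_k\|=O(v_k^{-1/2})=O(\mu_k^{-i})$. Hence $\|A^Tz_k\|=O(\mu_k^{-i})$. If $x_k^{(j)}\le\frac14$ and $d_k^{(j)}<0$, the definition of $z_k$ gives

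$$(A^Tz_k)^{(j)}\ge\frac{\mu_k}{x_k^{(j)}}-\frac{\mu_k}{1-x_k^{(j)}}\ge\frac{2\mu_k}{3x_k^{(j)}}.$$

A symmetric estimate holds at the upper bound. So a component of $s$ can decrease only when it is at least a fixed positive multiple of $\mu_k^{i+1}$. It then loses at most half of its value. As $\mu_k$ is nonincreasing, $B(x_k)=O(\ln(1/\mu_k))$. Therefore only finitely many reductions of $\mu_k$ are safeguard iterations. ∎

### 3.3. Global convergence theorem

Define the KKT residual

$$r_k=\|\nabla f_k+J_k^Ty_k-A^Tz_k\|+(1+\|y_k\|)h_k+|z_k^Ts_k|.$$

**Theorem 3.7.** *Suppose that Assumption 3.1 and (6) hold. There is a uniform constant $C_*$ such that, for every problem in the family and every admissible $x_0,\mu_0,\tau_1$, Algorithm 2 calls restoration at most $C_*$ times and*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C_*.$$

*In particular $x_k$ converges to a point $x^*$, and one of the following holds.*

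(1) *The last run is an optimization run and $x^*$ is feasible. Along the centered iterations, $r_k\to0$ and eventually $z_k>0$.*

(2) *The last run is a restoration run, $h(x^*)>0$, and $x^*$ is a KKT point of $\min\{h(x)^2:0\le x\le e\}$.*

The proof consists of three lemmas, all under the hypotheses of the theorem.

**Lemma 3.8.** *The number of restoration runs is uniformly bounded.*

*Proof.* Consider the iteration at which (8) holds in a phase $i\ge2$, and drop its index. We have $u\ge(h/\tau_i)^{1/i}>i^2\mu^\beta\ge4\mu$. Thus $h^2/\tau_i^2\ge u^{2i}/2$, and $\pi=h^2/v$ satisfies

$$\pi\ge\frac{u}{2i},\qquad \frac{\mu^\beta}{\pi}\le\frac2i,\qquad \frac{\mu^\beta}{\sqrt\pi}\le\frac2i. \tag{13}$$

The iteration is centered, so $|\nabla_x\varphi^Tw|\le K\mu^\beta\|w\|_M$ for all $w$. By (5),

$$\frac{|c^TJw|}{v}\le C_3\Big(\|w\|+\mu^\beta\|S^{-1}Aw\|+\mu^\beta\sqrt\pi\,\frac{\|Jw\|}{h}\Big)$$

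with a uniform $C_3\ge1$. Divide by $\pi$ and use (13). If $i\ge2C_3/\epsilon$, we obtain (10) with $\theta=u/(2C_3i)$.

Put $g_i=\ln(\tau_i/h)>0$. Then $u\ge\exp(-g_i/i)$, and Lemma 3.3 gives

$$\operatorname{dist}(\ln h,E)\le C\big(1+\ln(2C_3i)+g_i/i\big)\le g_i+C_4\ln i$$

for all $i\ge i_0$, where $i_0$ and $C_4$ are uniform. By the update of $\tau_i$,

$$[\ln\tau_{i+1},\ln\tau_i]=[\ln h-g_i-\ln3,\ \ln h+g_i].$$

This interval is therefore within distance $C_4\ln i$ of $E$. The intervals for different $i$ have disjoint interiors and length greater than $1$. If phase $j\ge i_0$ calls restoration, counting those with $i_0\le i\le j$ gives

$$j-i_0+1\le|E|\,(2C_4\ln j+2).$$

Since $|E|\le C$, this bounds $j$ uniformly. ∎

**Lemma 3.9.** *In every run, the sum of $\alpha_k\chi_k$ over the step iterations is uniformly bounded.*

*Proof.* By Lemma 3.8 it suffices to treat fixed $i$ and $\omega$. We work in $\mathbb R_{\rm an,exp}$, with parameters $(p,\tau)$. By Lemma 3.5, every step iteration starts from a point of

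$$Z=\{(x,\mu)\in(0,1)^n\times(0,\tfrac12]:\ u\le1-\gamma_0,\ \ \mu^\delta B\le1,\ \ \bar\chi\ge\mu^\beta/K\}.$$

Let

$$\sigma(t)=\inf\{\bar\chi(x,\mu):(x,\mu)\in Z,\ \varphi(x,\mu)=t\},\qquad \inf\emptyset=\infty.$$

We claim that $\int dt/\sigma(t)\le C$.

Take an additional parameter $\eta>0$. By (D1), select definably, for $t\in\varphi(Z)$, a point $(x(t),\mu(t))\in Z$ at which $\varphi=t$ and $\bar\chi\le\sigma(t)+\eta$. By (D2), apart from finitely many points, $\varphi(Z)$ is a union of at most $C$ intervals with the following property. On each of them, $\mu(t)$ and all components of $x(t)$ and $c(x(t))$ are $C^1$ and either constant or strictly monotone. The bound $C$ is independent of $(p,\tau,\eta)$.

On $Z$ we have $0<\partial_\mu\varphi\le C\mu^{-\delta}$. Differentiating $\varphi(x(t),\mu(t))=t$ gives $1\le\bar\chi\|x'\|_M+C\mu^{-\delta}|\mu'|$. Consequently

$$\frac1{\sigma+\eta}\le\sum_j|(x^{(j)})'|+\sum_l\sqrt\mu\,|(\ln s^{(l)})'|+\sum_j\frac{|(c^{(j)})'|}{\sqrt v}+C\mu^{-\beta-\delta}|\mu'|. \tag{14}$$

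We integrate each term over one interval, using monotonicity to change variables.

* The first sum contributes at most $n$.
* From $\mu^\delta B\le1$ we get $\sqrt\mu\le\min\{1,|\ln s^{(l)}|^{-1/(2\delta)}\}$. Since $\delta<\frac12$, each term of the second sum contributes at most
$$\int_0^\infty\min\{1,\xi^{-1/(2\delta)}\}\,d\xi=\frac1{1-2\delta}.$$
* By (2), $v\ge\gamma_0\tau^2|c^{(j)}/\tau|^{2-1/i}$ and $|c^{(j)}|\le\tau$. Each term of the third sum therefore contributes at most
$$\gamma_0^{-1/2}\int_{-1}^1|\xi|^{-1+1/(2i)}\,d\xi=4i\gamma_0^{-1/2}.$$
* The last term contributes at most $C/(1-\beta-\delta)$.

Summing over the intervals and letting $\eta\downarrow0$ proves the claim.

By (D2), $\sigma$ is monotone on uniformly boundedly many pieces. For the step iterations of the run set

$$t_k=\varphi(x_k,\mu_k),\quad t_k^+=\varphi(x_{k+1},\mu_k),\quad b_k=\bar\chi_k,\quad \ell_k=\alpha_k\chi_k.$$

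The levels are ordered as in Lemma 3.4, because reducing $\mu$ reduces $\varphi$. We also have $\sigma(t_k)\le b_k\le C$ and $\ell_k\le Kb_k$. Finally, (7) gives $t_k-t_k^+\ge\rho\ell_kb_k/K$. Lemma 3.4 completes the proof. ∎

At a step iteration $\|x_{k+1}-x_k\|\le K\alpha_k\chi_k$, and the other iterations do not move $x$. Lemmas 3.8 and 3.9 thus give the length bound. It remains to identify the limit.

**Lemma 3.10.** *One of the alternatives of Theorem 3.7 holds. In case (1), $r_k=O(\mu_k^\beta)$ along the centered iterations.*

*Proof.* The last run is infinite, so Lemma 3.6 applies. Along its centered iterations, $\|d_k\|_M\le K\mu_k^\beta$. Thus the right-hand side of the first equation in (4) is $O(\mu_k^\beta)$. Moreover,

$$\|S_kz_k-\mu_ke\|\le\kappa\mu_k\|S_k^{-1}Ad_k\|\le\kappa K\mu_k^{\beta+1/2}=o(\mu_k).$$

Hence $z_k>0$ eventually, and $z_k^Ts_k=O(\mu_k)$.

In an optimization run that never ends, (8) fails at every centered iteration. Then $h_k=O(\mu_k^\beta)$ and $u_k=O(\mu_k^\beta)$. By (4) and (11),

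$$\|y_k\|h_k\le\frac{h_k^2}{v_k}+\frac{h_k}{\sqrt{v_k}}\|d_k\|_M=O(\mu_k^\beta).$$

This proves (1).

In a restoration run that never ends, $h_k$ is bounded away from zero. By (2) and (11), $v_k\to v^*>0$ along the centered iterations. Then (4) gives $A^Tz_k\to J(x^*)^Tc(x^*)/v^*$. The components of $z_k$ are eventually positive, and those belonging to bounds inactive at $x^*$ tend to zero. So the $j$th component of $J(x^*)^Tc(x^*)$ is nonnegative if $(x^*)^{(j)}<1$, and nonpositive if $(x^*)^{(j)}>0$. This proves (2). ∎

This completes the proof of Theorem 3.7.

Alternative (1) implies the complementary approximate KKT conditions of [3]. A feasible limit of approximate KKT points is a KKT point under the relaxed constant positive linear dependence condition [2]. That condition follows from the Mangasarian–Fromovitz condition, and also from the relaxed constant rank condition [19], each imposed on the equalities and the active bounds. Under either of them a feasible limit of Algorithm 2 is a KKT point.

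**Corollary 3.11.** *Let $f$ and the components of $c$ be polynomials of degree at most $D$, with $\|\nabla f\|\le L$ on the box. Under (A3) and (6), Theorem 3.7 holds with $C_*$ depending only on $n,D,L,\kappa,\rho,\beta,\delta$.*

*Proof.* Write $c=\Gamma\psi$, where $\psi(x)$ is the vector of monomials of degree at most $D$. Replacing $c$ by $(\Gamma^T\Gamma)^{1/2}\psi$ leaves $h$, $J^Tc$ and $J^TJ$ unchanged. With the same $H_k$ and $\Sigma_k$, it therefore leaves the iterates $x_k$ unchanged. For the bound $C_*$ we may thus assume $m=\binom{n+D}{n}$. These problems form one semialgebraic family. ∎

## 4. Rate of convergence

Lemma 3.9 bounds $\sum\alpha_k\chi_k$, whereas (7) alone bounds only $\sum\alpha_k\chi_k^2$. For the first phase this improves the resulting rate from $O(k^{-1/2})$ to $O(k^{-1})$.

**Theorem 4.1.** *Suppose that alternative (1) of Theorem 3.7 holds, that $i$ is the last phase, and that $\nabla f$ and $J$ are Lipschitz on the box. Then, along the centered iterations,*

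$$r_k=O\big(k^{-\beta/(\beta+i-1)}\big).$$

*The exponent $\beta/(\beta+i-1)$ is uniformly bounded away from zero, and equals $1$ if restoration is never called. The implied constant may depend on the problem and the run.*

*Proof.* Here all constants may depend on the run. Let $(x,\mu)$ be the point at a step iteration of the last run, and let $x+w$ be in the box. Lipschitz continuity of $J$ and concavity of the square root give

$$u(x+w,\mu)^i\le u^i+\frac{2c^TJw+\|Jw\|^2}{2\tau^2u^i}+C\|w\|^2.$$

By concavity of the $i$th root, and since $u\ge\mu$ and $1-u\ge\gamma_0$,

$$u(x+w,\mu)\le u+(1-u)\xi,\qquad \xi=\frac{c^TJw}{v}+\frac{\|Jw\|^2}{2v}+C\mu^{1-i}\|w\|^2.$$

Suppose $\|w\|_M\le\mu^{i-1/2}/C'$, with $C'$ large. Then $\|S^{-1}Aw\|\le\frac12$ and $|\xi|\le C\|w\|_M\le\frac12$. In particular the first two tests of the line search hold at $x+w$. Apply $-\ln(1-t)\le t+t^2$, valid for $|t|\le\frac12$, to all the logarithms in $\varphi$. We obtain

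$$\varphi(x+w,\mu)\le\varphi(x,\mu)+\nabla_x\varphi^Tw+C\mu^{1-i}\|w\|_M^2.$$

Taking $w=\alpha d_k$, we see that backtracking yields

$$\alpha_k\chi_k\ge C^{-1}\mu_k^{i-1}\min\{\chi_k,\sqrt{\mu_k}\}\ge C^{-1}\mu_k^{\beta+i-1}.$$

By Lemma 3.9, only $O(\mu_k^{-(\beta+i-1)})$ step iterations precede iteration $k$. The other iterations number $O(\ln(1/\mu_k))$. Hence $k=O(\mu_k^{-(\beta+i-1)})$, and Lemma 3.10 gives the result. ∎

## 5. Examples of nonconvergence

The condition $\beta<1$ makes the last term of (14) integrable. We now show that it cannot be dropped, and that a prescribed power of $\mu$ is no substitute for the adaptive regularization.

In this section Algorithm 1 is repeated with $\omega=1$, $H_k=I$, $\Sigma_k=\mu_kS_k^{-2}$ and any $\delta>0$. The centering test is $\chi_k\le\kappa_\epsilon\mu_k^\beta$, for a fixed $\kappa_\epsilon>0$.

**Theorem 5.1.** *In each of the following cases there is a polynomial problem (1), with $n=4$ and $\deg f\le12$, such that for every sufficiently small $\mu_0$ the iterates fail to converge from a nonempty open set of starting points.*

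(a) *$\beta\ge1$. The problem has no equality constraints, so restoration is never called.*

(b) *$\beta>0$ and $r>0$ are arbitrary, and the method is changed to the penalty-barrier method with $v_k=\mu_k^r$ and $\varphi=f+h^2/(2v)+\mu B$, without funnel or restoration. The problem has one equality constraint.*

The mechanism resembles the flashing ratchets of statistical physics. Each reduction of $\mu$ displaces a rescaled variable $t$. While $t$ returns, it carries a complex variable from one square root of $1$ to the other.

*Proof. Step 1: a potential with two valleys.* For $t\in\mathbb R$ and $\vartheta\in\mathbb C\cong\mathbb R^2$ let

$$\gamma(t)=1-2t+4t(1-t)\sqrt{-1},\qquad P(\vartheta,t)=4|\vartheta^2-\gamma(t)^2|^2+t^2.$$

Then $\gamma(0)=1$ and $\gamma(1)=-1$. With $\xi=(1-2t)^2$ we have $|\gamma|^2=\xi+(1-\xi)^2\ge\frac34$.

If $\operatorname{Re}(\vartheta\overline{\gamma(t)})=0$, then $|\vartheta^2-\gamma^2|\ge|\gamma|^2$, so $P\ge\frac94$. Hence $\operatorname{Re}(\vartheta\bar\gamma)$ is bounded away from zero on the compact set $\{P\le2\}$. On this set $\vartheta\ne0$, so the map $(\vartheta,t)\mapsto(2(\vartheta^2-\gamma^2),t)$ has a nonsingular derivative. Since $P$ is its squared norm,

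$$\sqrt P=O(\|\nabla P\|)\quad\text{on }\{P\le2\}. \tag{15}$$

*Step 2: the problems.* In case (a) put $\nu=\frac18$. In case (b) choose an integer $q>4$ such that $\nu=r/(2q-8)$ satisfies $8\nu<\min\{1,\beta\}$. Let $\lambda=2^\nu$. For a small $\varepsilon>0$ use the coordinates

$$x=\big(a,\ \tfrac12+b,\ \tfrac12+\varepsilon^2\operatorname{Re}\vartheta,\ \tfrac12+\varepsilon^2\operatorname{Im}\vartheta\big),\qquad t=\frac{b/a-1}{\lambda-1}.$$

Since $P$ has degree $8$ in $t$ and degree $4$ in $\vartheta$, the function $a^8P$ is a polynomial in $x$ of degree at most $12$. Take

$$\text{(a)}\quad f=\tfrac18a^8+\varepsilon a^8P;\qquad\qquad\text{(b)}\quad f=-\tfrac18a^8+\varepsilon a^8P,\quad c=a^q/\sqrt q.$$

*Step 3: rescaling.* Put $\ell=\mu^\nu$, $X=a/\ell$ and $Y=b/\ell$. In both cases $\mu\le\ell^8$ and $\mu^\beta\le\ell^8$. Up to a term depending only on $\mu$, the function $\varphi/\ell^8$ equals

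$$G(X,Y,\vartheta)=V(X)+\varepsilon X^8P(\vartheta,t)+R.$$

Here $V(1)=0$, and $V'=X^7-1/X$ in case (a), while $V'=X^{2q-1}-X^7$ in case (b). The term $R$ collects the remaining barrier terms. On $[\frac12,3]$, the ratio $V'(X)/(X-1)$ lies between two positive constants.

Fix a compact box $Q$ in the variables $(X,Y,\vartheta)$, with $X$-range $[\frac12,3]$. Choose it so that its interior contains the set $\{X=1,\ P\le2\}$ and the points $(X,\lambda,\pm1)$ with $1\le X\le\lambda$. The implied constants below do not depend on $\varepsilon$ or $\mu$. We first choose $\varepsilon$ small. We then choose $\mu_0$ so small that the following hold on $Q$ for all $\mu\le\mu_0$:

* $\ell\le\varepsilon^2$, and no safeguard iteration occurs.
* $R$ and $\nabla R$ are $O(\varepsilon^2)$. Indeed, they are $O(\ell+\varepsilon^2)$ in case (a) and $O(\mu/\ell^8)$ in case (b).
* The diagonal matrix $W_k=I+O(\ell^6)$ has its diagonal entries in $[1,2]$.

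A step changes each of $X$ and $Y$ by minus the corresponding derivative of $G$, multiplied by a factor in $[\alpha_k\ell^6/2,\alpha_k\ell^6]$. For the components of $\vartheta$ the factor is at most $\alpha_k\ell^8\varepsilon^{-4}\le\alpha_k\ell^6$. In particular, steps have length $O(\varepsilon^{12})$ in these variables. At a centered iteration $\|\nabla_x\varphi\|=O(\ell^8)$, and so

$$\nabla G=O(\varepsilon^2). \tag{16}$$

As in Lemma 3.6, each barrier subproblem ends after finitely many steps.

*Step 4: one subproblem.* Suppose that a subproblem starts within $\sqrt\varepsilon$ of $(\lambda,\lambda,\vartheta_0)$, where $\vartheta_0=\pm1$. We claim that it ends within $O(\varepsilon)$ of $(1,1,-\vartheta_0)$.

While $X>1+\varepsilon^{2/3}$, the derivative $\partial_XG$ is at least a fixed positive multiple of $\varepsilon^{2/3}$. The other derivatives are $O(\varepsilon)$. So (16) fails, $X$ decreases, and the total change of $(Y,\vartheta)$ is $O(\varepsilon^{1/3})$. We arrive at an iterate with

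$$X=1+O(\varepsilon^{2/3}),\qquad t=1+O(\varepsilon^{1/3}),\qquad \vartheta=\vartheta_0+O(\varepsilon^{1/3}).$$

At this iterate $G\le\varepsilon(1+O(\varepsilon^{1/3}))$, and $\operatorname{Re}(\vartheta\bar\gamma)$ has the sign of $-\vartheta_0$.

Since $G$ decreases, every later iterate of this subproblem that lies in $Q$ satisfies $X=1+O(\sqrt\varepsilon)$ and $P\le1+O(\varepsilon^{1/3})\le2$. Such a point is a fixed distance from the boundary of $Q$. As the steps are short, the next iterate is again in $Q$, and the sign of $\operatorname{Re}(\vartheta\bar\gamma)$ cannot change.

At the final iterate, (16) gives $X=1+O(\varepsilon)$ and $\nabla P=O(\varepsilon)$. By (15), $t=O(\varepsilon)$ and $\vartheta^2=1+O(\varepsilon)$. The preserved sign forces $\vartheta=-\vartheta_0+O(\varepsilon)$. This proves the claim.

*Step 5: repetition.* Halving $\mu$ multiplies $X$ and $Y$ by $\lambda$. The next subproblem therefore starts within $O(\varepsilon)$, and hence within $\sqrt\varepsilon$, of $(\lambda,\lambda,-\vartheta_0)$. By induction, at the ends of successive subproblems $x^{(3)}$ lies alternately above $\frac12+\frac12\varepsilon^2$ and below $\frac12-\frac12\varepsilon^2$. ∎

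## 6. Final remarks

For polynomial problems of a given size with a normalized objective, no degeneracy of the constraints can make the iterates of Algorithm 2 travel farther than a fixed distance. Two features are responsible. The regularization follows the infeasibility, so that a single function decreases throughout each run. Also, the barrier subproblems are not solved too accurately.

The result has limits. The constant $C_*$ comes from o-minimal finiteness and is not explicit. It bounds the distance travelled and the number of restorations, but not the number of iterations. The method uses a merit function, so we make no claim for the unmodified penalty-free algorithm of [20]. Assumption (A3) excludes Lagrangian Hessians that become unbounded with the multipliers, and we have not tested the method numerically. It remains open to find the growth of $C_*$ in $n$ and $D$, and to combine a uniform length bound with fast local convergence.
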